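# The Least Rent under Finite Location Dispersion in Varian's Model of Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakagawa (2017) added location choice to Varian's model of sales and found an equilibrium in which two firms randomize over a continuum of locations and earn no rent, that is, nothing beyond the monopoly profit from their captive consumers. We ask how small the rent can be when each of $n\ge2$ firms randomizes over at most $N$ locations. We keep the parameter region of that equilibrium, in which informed consumers are always worth serving and captives are never worth abandoning. There are three results. First, the rent is at least a constant times $N^{-\gamma_n}$, where $\gamma_n=\sum_{k=2}^n 6(k-1)/(2k-1)$. Second, for every $n$ we construct equilibria that attain this bound up to a constant factor. Third, attaining it requires the firms to locate at their captives with probabilities of different orders in $N$, and we determine these orders.

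## 1 Introduction

In the model of sales of Varian (1980), informed consumers add nothing to a firm's profit. Firms discount at random to attract them, and each ends up with what its captive consumers alone would have paid. Nakagawa (2017) asked whether product differentiation changes this conclusion. In that model, two firms first choose how far to move from their own captives, called fans, toward a common group of informed switchers, and then they set prices. When switchers value the product enough, there is a symmetric equilibrium in which locations are dispersed over an interval and Varian's conclusion survives.

The same game has a pure location equilibrium in which one firm keeps a substantial rent. Thus one location per firm leaves a rent, while a continuum of locations can remove it. This article determines how much dispersion is needed to remove almost all of it.

We allow $n\ge2$ firms and keep the parameter region of Nakagawa's atomless equilibrium, stated in (1) below. We consider subgame perfect equilibria in which each firm uses at most $N$ locations, although it may deviate to any location. The rent is the excess of industry profit over the monopoly profit from the fans. Constants may depend on $n$ and on the mass of switchers, but not on $N$.

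Our first result is a lower bound. The rent in every such equilibrium is at least a constant times $N^{-\gamma_n}$, where

$$\gamma_n=\sum_{k=2}^n\frac{6(k-1)}{2k-1}.$$

For example, $\gamma_2=2$, $\gamma_3=22/5$ and $\gamma_4=244/35$. For large $n$, $\gamma_n=3n-\frac32\log n+O(1)$.

Second, the bound is sharp for every $n$. We construct exact equilibria whose rent is at most a constant times $N^{-\gamma_n}$. Hence reducing the rent to $\varepsilon$ requires on the order of $\varepsilon^{-1/\gamma_n}$ locations, and each additional firm lowers this order.

Third, the least rent requires identical firms to behave very differently. Exactly one firm earns the rent, and each of the others stays at its fans with some probability. To attain the bound, these probabilities must vanish at $n-1$ different rates. If they are of the same order, the best possible exponent is only $6(n-1)/(2n-1)$, which is below $3$ however many firms there are.

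Section 2 describes the game, Section 3 solves the price stage, and Section 4 gives the three results. Section 5 discusses them. The longer proofs are in the appendices.

### 1.1 Literature

The closest work is Nakagawa (2017). Proposition 5 there gives the atomless equilibrium, and Remark 3 gives the pure one. Proposition 4 there, which says that profits equal the monopoly profit, is worded for all subgame perfect equilibria. In view of the pure equilibrium, it should be read as a statement about symmetric ones.

On the pricing side, Baye, Kovenock and de Vries (1992) showed that Varian's game has many asymmetric equilibria, all with the same profits. Shelegia and Wilson (2021) and Myatt and Ronayne (2023) treat asymmetric firms, and the latter also obtain asymmetry from an earlier choice of technology. Our price stage uses standard arguments from this literature and from the all-pay contests of Siegel (2009). The geometry for $n$ firms is borrowed from the spokes model of Chen and Riordan (2007).

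On the location side, Bester et al. (1996) found infinitely many mixed equilibria in Hotelling's duopoly. Finite supports that alternate between two players appear there and in the contests of Che and Gale (2000). Our location stage is also a game of investment before an auction. For such games, Gershkov et al. (2021) study optimal mechanisms and Quint and Kojima (2026) characterize symmetric equilibria. We know of no earlier sharp relation between support size and rent in these games with three or more players, which is the difficult case.

Two ideas in the proofs come from other fields. The lower bound adapts the method of adiabatic invariants in mechanics (Arnold 1989). The construction is guided by the optimality conditions for a quantizer (Lloyd 1982) and the cube-root rule of Panter and Dite (1951).

## 2 The Model

There are $n\ge2$ segments of length $1/2$, joined at a common center. A unit mass of fans of Firm $i$ lives at the outer end of segment $i$, and a mass $x$ of switchers lives at the center. For $n=2$ this is Nakagawa's linear city.

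In the first stage, the firms simultaneously and independently choose locations. Firm $i$ locates on its own segment, at distance $z_i\in[0,1/2]$ from its fans. In the second stage, they observe all locations and simultaneously choose prices $p_i\ge0$. Production is costless.

Each consumer buys at most one unit. A fan of Firm $i$ considers only that firm and obtains $1-p_i-z_i^2$. A switcher obtains $y-p_i-(1/2-z_i)^2$ from Firm $i$. Consumers buy if their best offer gives nonnegative utility, and switchers divide equally among the best offers. Throughout, we assume

$$x\ge1,\qquad \Big(y-\frac14\Big)(1+x)>1,\qquad yx<\frac34(1+x). \tag{1}$$

The first and third conditions are Nakagawa's standing assumptions. The second is the hypothesis of Nakagawa's Proposition 5.

An *$N$-point equilibrium* is a subgame perfect equilibrium in which each firm's location strategy has at most $N$ support points. Every firm can secure $1$ by choosing $z_i=0$ and $p_i=1$. The *rent* $\rho$ is total expected profit minus $n$. Let $\alpha_i$ be the probability that $z_i=0$. We label the firms so that

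$$\alpha_1\le\alpha_2\le\dots\le\alpha_n\le\alpha_{n+1}:=1.$$

The letters $c$ and $C$ denote positive constants, which may change from line to line. Unless stated otherwise, they depend only on $n$ and $x$. We write $f\asymp g$ for $cg\le f\le Cg$.

## 3 Price Game

Only a firm that is strictly closest to the switchers gains from them. Its gain is limited by the best offer that its nearest rival is willing to make. To express this, let

$$\sigma(z)=(1+x)z-xz^2,$$

which is increasing on $[0,1/2]$.

**Proposition 1.** *Every price subgame has an equilibrium. In every such equilibrium, Firm $i$ earns*

$$1-z_i^2+\max\Big\{0,\ \sigma(z_i)-\max_{j\ne i}\sigma(z_j)\Big\}. \tag{2}$$

*Proof.* See Appendix A. ∎

For $n=2$ this is Nakagawa's profit formula. It follows that the location strategies of subgame perfect equilibria are exactly the mixed equilibria of the game with pay-offs (2).

## 4 Location Game

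We replace a location $z$ by its *position*

$$u=\frac{2z}{1+x-2xz}\in[0,1],$$

which is increasing in $z$. Write $s(u)=\sigma(z)$. Then

$$m(u):=s'(u)=\frac{(1+x)^2}{2(1+xu)^3},\qquad \frac{d(z^2)}{du}=u\,m(u).$$

Let $G_i$ be the distribution function of Firm $i$'s position, and let $H_i=\prod_{j\ne i}G_j$. By (2), Firm $i$'s expected profit at $u$ is

$$\Pi_i(u)=1+\int_0^u\big(H_i(v)-v\big)m(v)\,dv. \tag{3}$$

The profile $G_i(u)=u^{1/(n-1)}$ is therefore an equilibrium with zero rent. For $n=2$ it is Nakagawa's atomless equilibrium.

From now on, supports are finite. We read positions from $0$ to $1$, call $G_i(u)$ the *level* of Firm $i$, and say that Firm $i$ *moves* at $t>0$ if $G_i$ jumps there. The loss $V_i=\max\Pi_i-\Pi_i$ is continuous, and between moves it satisfies

$$V_i'(u)=\big(u-H_i(u)\big)m(u). \tag{4}$$

**Lemma 1.** *In an $N$-point equilibrium, each move $t$ is made by exactly one firm $i$, and $H_i(t)=t$. Consecutive moves are made by different firms, and the last move is at $1$. Moreover, $\alpha_1=0<\alpha_2$, and Firm 1 makes the first move, at $t_1=\alpha_2\cdots\alpha_n$. Firm 1 earns the whole rent, and*

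$$\rho\asymp t_1^2=\prod_{k=2}^n\Big(\frac{\alpha_k}{\alpha_{k+1}}\Big)^{2(k-1)}. \tag{5}$$

*Proof.* If Firm $i$ moves at $t$, optimality in (3) gives $H_i(t-)\ge t\ge H_i(t)$. The second inequality is trivial if $t=1$. Since $H_i$ is nondecreasing, both are equalities, so no rival moves at $t$. Two consecutive moves of Firm $i$ would have the same value of $H_i$, which is impossible. At the last move, $H_i=1$.

A firm that uses position $0$ must have $H_i(0)=0$. Hence some firm does not use it, and $\alpha_1=0$. The first mover $i$ has $\prod_{j\ne i}\alpha_j=t_1>0$, so it is Firm 1. The other firms use position $0$ and earn $1$. Finally, $\rho=\int_0^{t_1}(t_1-v)m(v)\,dv\asymp t_1^2$. ∎

**Phases.** By (5), we need to bound the ratios $\alpha_{k+1}/\alpha_k$. We will see that a large ratio creates a long range of positions in which only Firms $1,\dots,k$ move.

Take any profile with finite supports, and let $2\le k\le n$ and $R\ge1$. An interval $[\underline u,\bar u]$ whose endpoints are distinct moves is a *$k$-phase with bound $R$* if there are continuous solutions $V_1,\dots,V_k$ of (4) on it with the following properties.

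- Each move $t$ in the interval is made by exactly one firm $i$. This firm satisfies $i\le k$, $H_i(t)=t$ and $V_i(t)=0$.
- For $i,j\le k$, we have $0\le V_i(u)\le Ru^2$ and $G_i(u)\le RG_j(u)$ throughout the interval.

In a phase, $A=\prod_{j>k}G_j$ is a positive constant. For $i\le k$, let

$$a_i=G_i(u)\Big(\frac Au\Big)^{1/(k-1)},\qquad X_i=\frac{V_i(u)}{u^2m(u)}.$$

If the $k$ firms mixed symmetrically and continuously, we would have $a_i=1$ and $X_i=0$. We measure the departure from this by $E=Q+P$, where

$$Q=\sum_{i\le k}a_i-\prod_{i\le k}a_i-(k-1),\qquad P=\frac1{k-1}\sum_{i\le k}a_iX_i.$$

The next lemma is the key to both bounds. It shows that $E$ decays at a rate that does not depend on the order in which the firms move.

**Lemma 2.** *Let $\kappa=(2k-1)/(k-1)$. In a $k$-phase with bound $R$, the following hold with constants depending only on $n$, $x$ and $R$.*

*(a) At every move $t$, $0<E(t)\le C$ and $E(t)\asymp E(\underline u)\,(\underline u/t)^{2\kappa/3}$.*

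*(b) Consecutive moves $t<t'$ satisfy $\log(t'/t)\le C\sqrt{\min\{E(t),E(t')\}}$.*

*(c) The phase contains at least $c\,(\bar u/\underline u)^{\kappa/3}$ moves.*

*Proof.* See Appendix B. ∎

**The Lower Bound.** We now find these phases in an arbitrary equilibrium.

**Proposition 2.** *In every $N$-point equilibrium,*

$$\frac{\alpha_k}{\alpha_{k+1}}\ge cN^{-3/(2k-1)}\qquad(k=2,\dots,n). \tag{6}$$

*Consequently, $\rho\ge cN^{-\gamma_n}$.*

*Proof.* Let $u\ge t_1$. Since $V_j(0)\le\rho\le Cu^2$, equation (4) gives $V_j(u)\le Cu^2$. If $u\le1/2$, it also gives

$$0\le V_j(2u)\le Cu^2-H_j(u)\int_u^{2u}m(v)\,dv.$$

Thus $H_j(u)\le Cu$, which is trivial for $u>1/2$. Fix a constant $R\ge2$ such that $V_j(u)\le Ru^2$ and $H_j(u)\le Ru$ for all $j$ and all $u\ge t_1$.

Let $\mu=\min_jG_j$. If Firm $i$ moves at $t$, then $G_i(t)/G_j(t)=H_j(t)/t\le R$, so

$$G_i(t)\le R\mu(t). \tag{7}$$

The next move $t'$ is made by another firm, and hence $\mu(t')\le G_i(t)\le R\mu(t)$. Also, $\mu(t_1)\le\alpha_2$ and $\mu(1)=1$.

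Fix $k$. We may assume $\alpha_{k+1}>R^4\alpha_k$, since (6) is otherwise immediate. Let $\underline u$ be the first move with $\mu\ge\alpha_k$, and let $\bar u$ be the last move with $\mu<\alpha_{k+1}/R$. Then $\mu(\underline u)\le R\alpha_k$ and $\mu(\bar u)\ge\alpha_{k+1}/R^2$, so $\underline u<\bar u$.

By (7), no firm $j>k$ moves at or before $\bar u$. On $[\underline u,\bar u]$, each firm $i\le k$ satisfies

$$\mu\le G_i\le\max\{\alpha_i,R\mu\}=R\mu.$$

This interval is therefore a $k$-phase with bound $R$. Each move $t$ in it satisfies $t\asymp A\mu(t)^{k-1}$, so $\bar u/\underline u\asymp(\alpha_{k+1}/\alpha_k)^{k-1}$. There are at most $nN$ moves, and Lemma 2(c) gives

$$nN\ge c\,(\alpha_{k+1}/\alpha_k)^{(2k-1)/3}.$$

This proves (6). The bound on $\rho$ follows from (5). ∎

**Equilibria That Attain the Bound.** The $n-1$ inequalities in (6) can be tight simultaneously. In fact, the ratios can be prescribed independently, up to constant factors.

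**Proposition 3.** *There is an integer $K$, depending only on $n$ and $x$, with the following property. For any integers $M_2,\dots,M_n\ge K$, there is a subgame perfect equilibrium in which each firm uses at most $C\max_kM_k$ locations and*

$$\frac{\alpha_k}{\alpha_{k+1}}\asymp M_k^{-3/(2k-1)}\qquad(k=2,\dots,n).$$

*In particular, for every $N\ge1$ there is an $N$-point equilibrium with $\rho\le CN^{-\gamma_n}$.*

*Proof.* Appendix C proves the first statement. For large $N$, take every $M_k$ to be the integer part of a sufficiently small multiple of $N$, and use (5). For bounded $N$, let Firm 1 choose position $1$ and all other firms choose $0$. This is an equilibrium by (3). ∎

**Remark 1.** The following heuristic explains the exponent. Suppose Firms $1,\dots,k-1$ move in very small steps and share a level $v$, and treat $m$ as constant. Their indifference requires $v$ to be the midpoint of each jump of Firm $k$. Firm $k$'s indifference requires its level to be the mean of the values that $v$ passes through between its moves, with weight $v^{2k-4}$. These are Lloyd's conditions for quantizing a density proportional to $v^{2k-4}$. By the cube-root rule, the first of $M$ cells has relative width of order $M^{-3/(2k-1)}$.

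**Asymmetry among the Firms.** Firms $2,\dots,n$ earn the same profit, but the least rent requires them to play very different strategies.

**Proposition 4.** *Fix $B\ge1$, and let constants depend also on $B$.*

*(a) Every $N$-point equilibrium with $\rho\le BN^{-\gamma_n}$ satisfies*

$$\alpha_i\asymp N^{-\sum_{k=i}^n3/(2k-1)}\qquad(i=2,\dots,n).$$

*(b) Every $N$-point equilibrium with $\alpha_n\le B\alpha_2$ satisfies $\rho\ge cN^{-6(n-1)/(2n-1)}$. If $B$ is large enough, depending on $n$ and $x$, this bound is attained up to a constant factor for every $N$.*

*Proof.* (a) By (6), each number $N^{3/(2k-1)}\alpha_k/\alpha_{k+1}$ is bounded away from zero. By (5), a product of positive powers of these numbers is bounded above. Hence each is bounded above. Multiplying over $k\ge i$ gives the claim.

(b) We have $\rho\asymp\alpha_n^{2(n-1)}$, so (6) with $k=n$ gives the bound. To attain it, take $M_2=\dots=M_{n-1}=K$ and $M_n\asymp N$ in Proposition 3. For bounded $N$, use the pure location equilibrium. ∎

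## 5 Conclusions and Remarks

Under (1), Varian's conclusion about profits never holds exactly with finitely many locations, and the smallest possible error is of order $N^{-\gamma_n}$. In Varian's original game, two firms already exhaust the gain from informed consumers. Here each further firm matters, because it adds one more scale of positions on which the rent can be competed away.

The middle condition in (1) cannot simply be omitted. If $y(1+x)<1$, Nakagawa's Proposition 7 gives a pure location equilibrium with no rent.

The exponents do not depend on the particular function $m$. Our analysis of (3) uses only that $m$ is positive and twice continuously differentiable. Suppose, for example, that $n$ bidders choose values $s_i\in[0,\bar s]$ at cost $\psi(s_i)$ and then bid truthfully in a second-price auction. Assume $\psi\in C^4$, $\psi''>0$, $\psi(0)=\psi'(0)=0$ and $\psi'(\bar s)=1$. The substitution $u=\psi'(s)$ gives (3) without its constant term. Propositions 2–4 then hold for total bidder profit, with constants depending on $n$ and $\psi$.

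We have not determined the best constants in these bounds.

## Appendix A. Equilibrium profit in a price subgame

*Proof of Proposition 1.* Let $r_i=1-z_i^2$ and $\tau_i=(1/2-z_i)^2$, and call $p_i+\tau_i$ the delivered price. Note that

$$r_i+(1+x)\tau_i=1+\frac{1+x}4-\sigma(z_i). \tag{8}$$

A price above $r_i$ that wins an expected share $\omega$ of the switchers earns at most $xy\omega$. The price $r_i$ earns at least $\frac34(1+x\omega)$, which is larger by (1). Thus we may restrict prices to $[0,r_i]$, and equilibrium profits satisfy $\pi_i\ge r_i$.

First, at most one firm has $\pi_i>r_i$. Suppose that two do. Almost every price of either firm then wins switchers with probability bounded away from zero. Consider the highest delivered price in their two supports. Prices approaching it can win only if the other firm has an atom there. That atom must also win, so both firms have an atom there. They tie for the switchers with positive probability, and a small price cut is profitable, a contradiction.

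Next, suppose $\pi_i>r_i$. Let $q$ be the lowest delivered price in Firm $i$'s support, and let $\omega$ be the probability that no rival is below $q$. Then $\pi_i\le(q-\tau_i)(1+x\omega)$, with $\omega>0$ and $q\le y$. Since $\omega>0$, each rival $j$ has $q-\tau_j\le r_j$. Its option to undercut $q$ gives $r_j=\pi_j\ge(q-\tau_j)(1+x\omega)$, which is trivial if $q\le\tau_j$. Hence

$$\pi_i\le r_j+(\tau_j-\tau_i)(1+x\omega).$$

If $z_j\ge z_i$, the right side is at most $r_i$, a contradiction. Therefore $z_j<z_i$ for every rival, and (8) gives $\pi_i\le r_i+\sigma(z_i)-\sigma(z_j)$. Thus (2) is an upper bound.

Conversely, Firm $j$ never sets a delivered price below $\tau_j+r_j/(1+x)$. By (1) and (8), this number is at most $\min\{y,3/4\}$, while $r_i+\tau_i\ge3/4$. A firm $i$ that is strictly closest to the center can therefore undercut all its rivals' bounds and sell to both its fans and the switchers. By (8), its profit approaches (2).

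For existence we use the theorem of Simon and Zame (1990). It states that if strategy sets are compact metric spaces and the pay-off correspondence is bounded and upper hemicontinuous, with nonempty compact convex values, then some measurable selection has a mixed equilibrium. Apply it with indifferent switchers allowed to divide arbitrarily among their best options.

Let $\bar\pi_i$ be Firm $i$'s pay-off when all indifference is resolved in its favor. A slightly lower price secures almost $\bar\pi_i$. So Firm $i$'s equilibrium pay-off is at least the expectation of $\bar\pi_i$ at any of its prices. The selection is at most $\bar\pi_i$, so it equals $\bar\pi_i$ almost surely, for every $i$. Prices are almost surely positive, so ties for the switchers have probability zero. Our original rule therefore gives the same equilibrium pay-offs, and it gives a deviator at most $\bar\pi_i$. The profile is an equilibrium under that rule. ∎

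## Appendix B. Decay within a phase

*Proof of Lemma 2.* All indices are at most $k$, and a dot denotes $u\,d/du$. Let

$$h_i=\frac{H_i}u=\prod_{j\ne i}a_j,\qquad Z=\sum_i(a_i-1)X_i,\qquad \beta=\kappa+\frac{um'}m.$$

Note that $\partial Q/\partial a_i=1-h_i$. Between moves,

$$\dot a_i=-\frac{a_i}{k-1},\qquad \dot X_i=1-h_i-\Big(2+\frac{um'}m\Big)X_i. \tag{9}$$

Thus $\dot Q=-\frac1{k-1}\sum_ia_i(1-h_i)$ and $\dot P=-\dot Q-\beta P$. We obtain

$$\dot E=-\beta P,\qquad \dot Z=\sum_i(a_i-1)(1-h_i)-P-\Big(2+\frac{um'}m\Big)Z. \tag{10}$$

At a move of Firm $i$, we have $h_i=1$ and $X_i=0$, so

$$E=\sum_{j\ne i}(a_j-1-\log a_j)+\frac1{k-1}\sum_{j\ne i}a_jX_j. \tag{11}$$

This does not involve $a_i$, the only variable that jumps. Hence $E$ is continuous, and so is $Z$.

*Step 1: Estimates between moves.* Let $t<t'$ be consecutive moves, made by Firms $i$ and $j$, and put $\delta=\log(t'/t)$. On $[t,t')$ we have $H_i=t$ and $H_j=t'$. Thus $i\ne j$ and $e^\delta=a_i/a_j\le R$. Since $h_i\in[1/R,1]$ and the levels are comparable, every $a_l\asymp1$. In particular, $E$ is bounded.

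Now $V_j(t)=\int_t^{t'}(t'-u)m(u)\,du\ge ct^2\delta^2$. By (11),

$$\delta^2\le CE(t),\qquad X_l(t)\le CE(t),\qquad |a_l(t)-1|\le C\sqrt{E(t)}\quad(l\ne i).$$

Using $a_i=e^\delta a_j$ and (9), we find that for every $l$, throughout $[t,t')$,

$$|a_l-1|\le C\sqrt{E(t)},\qquad X_l\le CE(t). \tag{12}$$

By (10), $|E(u)-E(t)|\le C\delta E(t)$ on $[t,t']$. The same argument applies backward from $t'$, starting from $V_i(t')=\int_t^{t'}(u-t)m(u)\,du$. This proves (b), the positivity of $E$ at moves, and

$$|\log E(t')-\log E(t)|\le C\log(t'/t). \tag{13}$$

*Step 2: $E$ soon becomes small.* We claim that for each $\varepsilon>0$ there is $T=T(\varepsilon,n,x,R)$ such that, if $\bar u\ge T\underline u$, some move $t_0\le T\underline u$ in the phase has $E(t_0)\le\varepsilon$.

Since $\kappa>2$, we have $\beta\ge1$ on $[0,u_*]$ for a constant $u_*\in(0,1)$. Also $T\underline u\le1$. As $E$ is bounded and $P\ge0$, (10) gives

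$$\int_{\underline u}^{u_*T\underline u}P\,\frac{du}u\le C.$$

For large $T$, the integral is therefore arbitrarily small over some subinterval $[u_0,4Ru_0]$. By (9), the $X_l$ are uniformly Lipschitz in $\log u$. Hence $0\le V_l\le\theta^2u_0^2$ on this subinterval, where $\theta\to0$ as $T\to\infty$.

By Step 1, there is a move $t_0\in[2u_0,2Ru_0]$. Let $\zeta=\min\{|H_l(t_0)-t_0|,u_0\}$. Since $H_l$ is monotone, $u-H_l(u)$ keeps its sign and has absolute value at least $\zeta/2$ on an interval of length $\zeta/2$ on one side of $t_0$. By (4), $\zeta\le C\theta u_0$. So every $h_l(t_0)$ is close to $1$. The identity $a_l^{k-1}=h_l^{1-k}\prod_jh_j$ shows that every $a_l(t_0)$ is also close to $1$. Thus $E(t_0)\le\varepsilon$ for large $T$.

*Step 3: The rate of decay.* Consider consecutive moves $t<t'$ with $E(t)\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. By Step 1, $E\asymp E(t)$ and $Z=O(E^{3/2})$ on $[t,t']$. Both $Q$ and its gradient vanish at $(1,\dots,1)$, so Taylor's formula and (12) give

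$$\sum_i(a_i-1)(1-h_i)=2Q+O(E^{3/2}).$$

Hence $\dot Z=2E-3P+O(E^{3/2})$. Define $F=E-\beta Z/3$. This function is continuous and satisfies $F=E+O(E^{3/2})$, so $F\asymp E$. In its derivative the terms in $P$ cancel:

$$\dot F=-\frac23\beta F+O(F^{3/2}).$$

Let $W=(u^\kappa m)^{1/3}\asymp u^{\kappa/3}$ and $\Phi=1/(W\sqrt F)$. Since $\dot W=\beta W/3$, we get $|\dot\Phi|\le C/W$.

Start at the move $t_0$ from Step 2. As long as $E\le\varepsilon_0$ at all moves in $[t_0,u)$, integration gives

$$|\Phi(u)-\Phi(t_0)|\le\frac C{W(t_0)}\le C\sqrt\varepsilon\,\Phi(t_0).$$

For small $\varepsilon$, it follows that

$$E(u)\asymp E(t_0)(t_0/u)^{2\kappa/3}, \tag{14}$$

with constants independent of $\varepsilon$. In particular, $E(u)\le C\varepsilon$. Fix $\varepsilon$ so small that this is below $\varepsilon_0$. By induction over the moves, (14) holds up to $\bar u$.

For moves before $t_0$, and for all moves if $\bar u<T\underline u$, (13) gives $E(t)\asymp E(\underline u)$, and we also have $t\asymp\underline u$. This proves (a). By (a) and (b), the quantity $(t/\underline u)^{\kappa/3}$ increases by at most $C$ from one move to the next, which proves (c). ∎

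## Appendix C. Construction of the equilibria

We prescribe the order of the moves and find the levels by a fixed point argument. Lemma 2 then supplies the estimates showing that the fixed point is an equilibrium.

**Words and waits.** Write the order of the moves as a word in the letters $1,\dots,n$. Our words begin and end with $1$, and letters $1$ alternate with other letters. A *wait* of Firm $i$ is the part of the word between two consecutive letters $i$, before the first, or after the last.

Assign a level to each wait. Each firm's levels must increase strictly and end at $1$. Firm 1 starts at level $0$, and all other levels are positive. When a firm $k\ge2$ moves from level $b^-$ to $b^+$, we require the current level $g$ of Firm 1 to satisfy

$$b^-<g<b^+. \tag{15}$$

Give each letter the position equal to the product of the other firms' current levels. From a letter $i$ to the next letter $j$, the position is multiplied by $G_i/G_j$, which exceeds $1$ by (15). Thus we obtain distribution functions with $H_i(t)=t$ at each move of Firm $i$.

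For every wait except the last waits and Firm 1's first wait, define the *imbalance* $f=\int(u-H_i)m\,du$. The integral runs between the two moves of Firm $i$ that bound the wait, or from $0$ to its first move. At both limits $H_i(u)=u$, so integration by parts gives

$$f=\sum D\int_{b^-}^{b^+}\big[s(DG_i)-s(Dv)\big]dv=\sum D^2\int_{b^-}^{b^+}(G_i-v)\,\tilde m(v)\,dv. \tag{16}$$

The sums run over the letters in the wait. For a letter $j$, the interval $[b^-,b^+]$ is its jump and $D=\prod_{l\ne i,j}G_l$. The function $\tilde m$ is a difference quotient of $s$, so it takes values in the range of $m$.

**Lemma 3.** *Suppose that all imbalances of Firm 1 vanish. On any wait of Firm $i$ with zero imbalance, and on its last wait, the solution $V_i$ of (4) that starts at zero is nonnegative. If all imbalances vanish, the profile is an equilibrium.*

*Proof.* Normalize $V_1$ to vanish at all moves of Firm 1. Between two of these moves there is just one other letter. The derivative $V_1'$ is positive before that letter and negative after it. It is also negative before the first move. Thus $V_1\ge0$.

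Now take a wait of Firm $i\ge2$ with zero imbalance. For the same reason, $V_i\ge0$ up to the first letter of the wait and from its last letter on. Both letters are $1$, so $V_i-V_1\ge0$ at both. Between them, $(V_i-V_1)'=(H_1-H_i)m$ has the sign of $G_i-G_1$. This sign can change only from positive to negative, so $V_i\ge V_1\ge0$ there. On the last wait $G_i=1$, and the sign is never negative.

If all imbalances vanish, each $V_i$ is nonnegative and vanishes on Firm $i$'s support. By (3), this is the equilibrium condition. ∎

*Proof of Proposition 3.* The integer $K\ge2$ will be chosen large. Apart from the bound on the length of the word, all constants below are independent of $K$ and the $M_k$.

*Step 1: The word.* A *1-block* is the letter $1$. For $k\ge2$, a *$k$-block of size $L$* is a word

$$B_0\,k\,B_1\,k\cdots k\,B_L$$

whose *sub-blocks* $B_l$ are $(k-1)$-blocks. Let $U_1(L)=I_1=1$. Let $U_k(L)$ be the $k$-block of size $L$ whose sub-blocks all equal $U_{k-1}(K)$. Define the *initial* blocks by

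$$I_k=I_{k-1}\,k\,U_{k-1}(L_1)\,k\cdots k\,U_{k-1}(L_{M_k}),\qquad L_l=K+\lfloor M_{k-1}/l^2\rfloor.$$

For $k=2$ the sizes $L_l$ play no role. Our word is $I_n$, and all blocks in it other than the prefixes $I_1,\dots,I_n$ are called non-initial.

Since $\sum_lL_l\le KM_k+2M_{k-1}$, the length of $I_n$ is at most $C_K\max_kM_k$. For $k\ge3$, neighboring sub-blocks of any $k$-block have sizes within a factor $4$ of each other.

*Step 2: The levels.* We first choose a constant $\lambda$. For $0\le w^-<w^+$, $d=w^+-w^-$ and $2\le k\le n$, consider

$$J(w)=\int_{w^-}^{w^+}(w-v)\,v^{2k-4}\,\tilde m(v)\,dv,$$

where $\tilde m$ is any measurable function with values in the range of $m$. Both $-J(w^-)$ and $J(w^+)$ are at least $cd^2(w^+)^{2k-4}$, and $0\le J'\le Cd(w^+)^{2k-4}$. Hence there is $\lambda\in(0,1/4)$, depending only on $n$ and $x$, such that

$$\begin{aligned}J(w)&\le-cd^2(w^+)^{2k-4}&&\text{if }w\le w^-+2\lambda d,\\ J(w)&\ge cd^2(w^+)^{2k-4}&&\text{if }w\ge w^+-2\lambda d.\end{aligned} \tag{17}$$

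We assign an interval to each block, starting with $[0,1]$ for $I_n$. Its length is the *width* of the block. For $k\ge2$, a $k$-block of size $L$ with interval $[w^-,w^+]$ receives marks

$$w^-=w_{-1}\le w_0<w_1<\dots<w_{2L}=w_{2L+1}=w^+.$$

Here $w_0=w^-$ for a non-initial block, and $w_0>w^-=0$ for an initial one. Each mark $w_r$ in the interior of the interval has a variable

$$\xi=\frac{w_r-w_{r-1}}{w_{r+1}-w_{r-1}}\in[\lambda,1-\lambda].$$

These variables determine the marks uniquely and continuously. The sub-block $B_l$ receives the interval $[w_{2l-1},w_{2l+1}]$, of width $d_l$. We call $g_l=w_{2l-1}$ the *pivot* of the block's $l$th letter $k$.

Every wait that has an imbalance is of exactly one of three types. We assign its level as follows.

- **Type 1.** A wait of Firm 1 is a single letter. Its level is the pivot of that letter.
- **Type 2.** A wait of Firm $k\ge2$ is a sub-block $B_l$ of a $k$-block, with $w_{2l}$ interior. Its level is $w_{2l}$.
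- **Type 3.** A wait of Firm $i\ge2$ has the form $B^-kB^+$, where $k>i$ and $B^\pm$ are $(i-1)$-blocks of widths $d^\pm$. Its level is $g+\xi\min\{d^-,d^+\}$, where $g$ is the pivot of this letter $k$ and $\xi\in[-1/4,1/4]$ is a new variable.

There is thus one variable for each imbalance. In a $k$-block, Firm $k$ has levels $w_0,w_2,\dots,w_{2L}$, except that the first and last may be shifted by at most a quarter of their distance to the adjacent pivot. Hence the levels are admissible and (15) holds.

Two facts hold for all values of the variables.

**(F1)** During a $k$-block, each firm $i\le k$ rises from $w^-$ to $w^+$, with an error at each end no larger than the width of the sub-block at that end. The error is zero for Firm 1. At a positive endpoint, it is at most a quarter of that endpoint. In particular, during $B_l$ all these levels lie within $2d_l$ of $w_{2l}$.

**(F2)** Neighboring widths satisfy $d_l\asymp d_{l-1}$, and every non-initial block has $w^+\asymp w^-$.

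These follow directly from the definitions. For the last assertion, note that $d_l\le Cd_{l-1}\le Cw_{2l-1}$ for $l\ge1$, and that every non-initial block lies in such a sub-block.

*Step 3: The fixed point.* Send each variable $\xi$ to the point of its range nearest to $\xi-f$, where $f$ is the corresponding imbalance. This is a continuous map of a box into itself, so it has a fixed point by Brouwer's theorem. We work at this point from now on.

There, $f>0$ is possible only at the lower end of the range of $\xi$, and $f<0$ only at the upper end. To prove $f=0$, it therefore suffices to verify the following *sign condition*: $f<0$ if $\xi$ is at its lower end, and $f>0$ if $\xi$ is at its upper end.

For a wait of Type 1, the sum (16) has one term. If $\xi=\lambda$, then $g-b^-\le\frac53\lambda(b^+-b^-)$, and the symmetric inequality holds if $\xi=1-\lambda$. So (17) with $k=2$ gives the sign condition. All imbalances of Firm 1 vanish.

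We now prove the following by induction on $k\ge2$, for every $k$-block of size $L$ and width $\Delta$.

**(i)** For $i\le k$, the imbalance vanishes on every wait between two letters $i$ of the block. If the block is initial, it also vanishes on the first waits of Firms $2,\dots,k$.

**(ii)** If the block is non-initial, then $d_l\asymp\Delta/L$ for every $l$. If it is initial, then

$$w_0\asymp\Delta L^{-3/(2k-1)},\qquad \max_ld_l\le Cw_0,\qquad d_L\asymp\Delta/L.$$

Since $L\ge K$, statement (ii) implies $\max_ld_l\le\eta\Delta$, where $\eta=CK^{-3/(2n-1)}$ can be made as small as we wish. Fix a $k$-block, and assume both statements for all smaller $k$. Let $A$ be the product of the levels of the firms above $k$, which is constant during the block.

*Step 4: Waits of Type 2.* Consider such a wait of Firm $k$. It is a $(k-1)$-block, with an interval $[w^-,w^+]$ of width $d$. If $k=2$, then (16) and (17) give the sign condition directly.

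If $k>2$, apply (F1) and (ii) to this $(k-1)$-block. Each firm below $k$ rises from $w^-+O(\eta d)$ to $w^++O(\eta d)$. When its jump passes through a value $v$, the other firms below $k$ have levels $v+O(\eta d)$. Thus, in (16),

$$D^2=A^2\big[v^{2k-4}+O\big(\eta(w^+)^{2k-4}\big)\big].$$

Therefore $f/A^2$ is a sum of $k-1$ integrals of the form $J(G_k)$, with an error $O(\eta d^2(w^+)^{2k-4})$. For large $K$, (17) gives the sign condition.

*Step 5: Waits of Type 3.* Consider the $l$th letter $k$ of the block, with position $t$, pivot $g$ and jump $[b^-,b^+]$. By (F1), (F2) and the bounds on the variables,

$$b^+-b^-\asymp d_l,\qquad b^-\asymp b^+\asymp g,\qquad t\asymp Ag^{k-1}.$$

Let $B^-kB^+$ be the wait of a firm $i$, $2\le i<k$, that contains this letter. The sub-blocks $B_{l-1}$ and $B_l$ have comparable widths and sizes. For $2\le j<k-1$, the $j$-blocks next to the letter have size $K$. Applying (ii) repeatedly on both sides gives

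$$d^-\asymp d^+\le C\eta d_l.$$

Define

$$\phi(w)=\int_{b^-}^{b^+}\big[s(t)-s(tv/w)\big]dv.$$

Firm 1's imbalance at this letter is $(t/g)\phi(g)$, so $\phi(g)=0$. Between $g$ and $G_i$ we have $\phi'\asymp td_l/g$. The contribution of this letter to Firm $i$'s imbalance is $(t/G_i)\phi(G_i)$. At $\xi=\pm1/4$, it therefore has the sign of $\xi$ and absolute value at least

$$c\,(t/g)^2d_l\,d^+.$$

The other letters of the wait belong to firms below $i$. By (F1), their levels stay within $Cd^+$ of $G_i$. For these letters, $D\le CAg^{k-2}\le Ct/g$. Their total contribution to (16) is thus $O((t/g)^2(d^+)^2)$. For large $K$, the letter $k$ dominates and the sign condition holds. Together with Step 4 and the induction hypothesis, this proves (i).

*Step 6: The widths.* Let $u_l\asymp Ag_l^{k-1}$ be the position of the block's $l$th letter $k$. By (i) and Lemma 3, there are nonnegative solutions $V_1,\dots,V_k$ of (4) on $[u_1,u_L]$ that vanish at the respective firms' moves. Since $V_i'\le um$ and each wait starts with $V_i=0$, we have $V_i\le Cu^2$. The levels are comparable by (F1) and (F2). Hence $[u_1,u_L]$ is a $k$-phase, with a bound depending only on $n$ and $x$.

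We claim that

$$E(u_l)\asymp(d_l/g_l)^2. \tag{18}$$

The moves adjacent to $u_l$ differ from it by the factors $g_l/b^-$ and $b^+/g_l$. Both have logarithm at least $cd_l/g_l$, and at least one of these moves is in the phase. Lemma 2(b) gives the lower bound.

For the upper bound we use (11). At $u_l$, the numbers $a_i$ with $i<k$ have product $1$ and mutual ratios $1+O(d_l/g_l)$. So the first sum in (11) is $O((d_l/g_l)^2)$. The previous move of a firm $i<k$ lies in $B_{l-1}$, and by (F1) its position $t$ satisfies $u_l-t\le Cu_ld_l/g_l$. Since $H_i\ge t$ after that move, (4) gives $V_i(u_l)\le C(u_l-t)^2$. This bounds the second sum and proves (18).

Put $\nu=(2k-1)/3\ge1$. By (18) and Lemma 2(a),

$$\frac{d_l}{g_l}\asymp\frac{d_1}{g_1}\Big(\frac{g_1}{g_l}\Big)^{\nu}\qquad(1\le l\le L). \tag{19}$$

In a non-initial block, all pivots are comparable by (F2). Hence all the $d_l$ are comparable, and since their sum is $\Delta$, we have $d_l\asymp\Delta/L$.

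In an initial block, $w_0\asymp d_0=g_1\asymp d_1$. So (19) becomes $d_l\asymp g_1(g_1/g_l)^{\nu-1}$, which is at most $Cw_0$. We have $g_{l+1}=g_l+d_l$, with $g_{L+1}=\Delta$, and therefore

$$g_{l+1}^\nu-g_l^\nu\asymp g_l^{\nu-1}d_l\asymp g_1^\nu.$$

Summing gives $\Delta^\nu\asymp Lg_1^\nu$. Hence $w_0\asymp\Delta L^{-1/\nu}$, and (19) gives $d_L\asymp\Delta/L$. This proves (ii) and completes the induction.

*Step 7: Conclusion.* The induction has $n-1$ stages, so one $K$, depending only on $n$ and $x$, serves for all of them. By (i) for $I_n$, every imbalance vanishes, and Lemma 3 shows that the profile is an equilibrium. By Step 1, each firm uses at most $C\max_kM_k$ locations.

For $k\ge2$, the probability $\alpha_k$ is the mark $w_0$ of $I_k$. For $k<n$, the width of $I_k$ is the mark $w_1$ of $I_{k+1}$, which is comparable to $\alpha_{k+1}$. The width of $I_n$ is $1=\alpha_{n+1}$. Thus (ii) gives

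$$\alpha_k\asymp\alpha_{k+1}M_k^{-3/(2k-1)}.$$

For large $K$, these probabilities are also in the order required by our labeling. ∎
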